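\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newcommand{\step}[2]{\par\smallskip\textit{Step #1: #2.}}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\bc}{\mathbf c}

\title{Passing Probabilities Determine Stationary Expected Payoffs in Coalitional Bargaining with Nested Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random-proposer bargaining with transferable utility that ends when a coalition forms. Evdokimov (2026) proves that stationary expected payoffs are unique if the characteristic function is $M^\natural$-concave and passing is strictly suboptimal in every equilibrium. We relax both hypotheses. A game has \emph{nested substitutes} if it is assembled along a tree, with $M^\natural$-concave functions at the internal nodes and committees at the leaves. Each committee has an arbitrary monotone voting rule and joins through a winning coalition or not at all. In such a game, stationary equilibria with the same passing probabilities have the same expected payoffs. Hence at most one payoff vector is supported by immediate agreement, even when other equilibria have delay. If the nodes directly below the root are monotone, a case that covers every $M^\natural$-concave game, the total probability of delay already determines payoffs. For bargaining over paths in an acyclic two-terminal network with additive surplus, immediate agreement supports at most one payoff vector for all parameter values if and only if the network is series-parallel.
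\end{abstract}

\section{Introduction}

The random-proposer model of \citet{baron1989bargaining} is a standard tool for predicting how a group divides the gains from agreement. Its predictions are most useful when all stationary equilibria give the same expected payoffs. This is the case when every winning coalition divides the same surplus \citep{eraslan2002,eraslan2013}. Once the surplus depends on who participates, stationary payoffs can be multiple, and one has to ask which technologies rule this out.

\citet[Theorem 1]{evdokimov2026} gives an answer that holds for all recognition probabilities and discount factors. Payoffs are unique if the characteristic function is $M^\natural$-concave, which is the gross substitutes condition \citep{fujishige2003}, and if passing is strictly suboptimal for every player in every equilibrium. The first hypothesis excludes common complementarities, such as a fixed cost shared by several firms. It also excludes weighted majority games whose minimal winning coalitions differ in size, although these are covered by \citet{eraslan2013}. The second hypothesis makes the theorem silent whenever some equilibrium has delay. That paper leaves the relaxation of each hypothesis as an open problem.

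We obtain three results. First, we introduce games with \emph{nested substitutes}. Players are partitioned into committees, each with an arbitrary monotone voting rule. A committee takes part in a coalition through one of its winning sets or not at all. Committees are combined into larger units by $M^\natural$-concave functions, these units are combined in the same way, and so on to any depth. The class contains all $M^\natural$-concave games, all monotone simple games, and the convex games generated by nested fixed costs. Theorem~\ref{thm-main} shows that, in this class, two equilibria in which each player passes with the same probability have the same expected payoffs. In particular, immediate agreement supports at most one payoff vector, and no assumption on the other equilibria is needed.

Second, Theorem~\ref{thm-delay} shows that the total probability of delay determines expected payoffs whenever the units directly below the top level are monotone. This covers every $M^\natural$-concave game. The two equilibria being compared may differ in who passes, and players may mix between passing and proposing. Example~\ref{ex-continuum} gives an $M^\natural$-concave game with a different payoff vector for each delay probability in an interval, so the one remaining degree of freedom cannot be removed.

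Third, we apply the results to parties with internal voting rules, joint ventures with fixed costs, and networks. In the last application the boundary of uniqueness is exact. When the owners of the edges of an acyclic two-terminal network bargain over a path with additive surplus, immediate agreement supports at most one payoff vector for all parameter values if and only if the network is series-parallel (Proposition~\ref{prop-network}).

The proofs compare two equilibria directly, whereas \citet{eraslan2013} and \citet{evdokimov2026} use the fixed point index. We treat each unit as a supplier and show that its price cannot fall when outsiders recruit it more often and its best proposer surplus rises. This property passes from the children of an $M^\natural$-concave node to the node itself. The main difficulty is to establish it for a committee with an arbitrary monotone rule. There we write the payoff equations as the stationarity conditions of a Markov chain and bound from below a functional familiar from \citet{donsker1975}. Stationary flows play a similar role in convex programs for linear exchange economies \citep{devanur2016}.

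Theorem~\ref{thm-main} contains the uniqueness theorem of \citet{evdokimov2026}. It also contains the theorem of \citet{eraslan2013} in the case where all proposers face the same monotone voting rule and some proposer is always recognized. It does not cover their proposer-dependent rules. Nor does it contain the results of \citet{yan2009}, who assumes uniform recognition and a common discount factor and treats symmetric games and a subset of the equilibria of convex games. Our construction is a variant of the composition of games in \citet{shapley1962} and \citet{owen1964}. Their composition allows a coalition to contain a losing part of a committee, and Example~\ref{ex-convex} shows that uniqueness can then fail.

Section~\ref{sec-model} sets out the model and Section~\ref{sec-mult} gives examples of multiplicity. Section~\ref{sec-nested} defines nested substitutes, Section~\ref{sec-unique} contains the two theorems, and Section~\ref{sec-app} contains the applications. Section~\ref{sec-concl} concludes. The longer proofs are in the appendix.

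\section{The model}\label{sec-model}

We use the model of \citet{evdokimov2026}. There are players $N=\{1,\dots,n\}$, $n\ge2$, with recognition probabilities $p_i>0$ that sum to one and discount factors $\delta_i\in(0,1)$. The feasible coalitions form a family $\W$ of non-empty subsets of $N$, and $\W^i=\{C\in\W:i\in C\}$ is non-empty for every $i$. Surplus is given by $\chi:\W\to\mathbb R_{++}$. For a vector $z$ and a set $C$ of indices, we write $z_C=\sum_{i\in C}z_i$, $C-i=C\setminus\{i\}$ and $C+i=C\cup\{i\}$.

Each period, player $i$ is recognized with probability $p_i$. She either passes or proposes a coalition $C\in\W^i$ together with nonnegative shares for its members that total at most $\chi(C)$. If all members accept, the shares are paid, the other players receive nothing, and the game ends. Otherwise a new period begins. Players are risk neutral, and perpetual disagreement pays zero. An \emph{equilibrium} is a stationary subgame perfect equilibrium with weakly undominated voting. A rejected proposal is counted as a pass, and a pass is represented by the empty coalition, with $\chi(\varnothing)=0$.

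\subsection{Characterization of expected payoffs}

Player $i$'s \emph{expected payoff} $y_i$ is her discounted continuation value, and hence the price of her consent. Given $y\in\mathbb R^n_+$, call $\chi(C)-y_C$ the \emph{net surplus} of $C$. Let
\[
E_i=\max_{C\in\W^i}\bigl(\chi(C)-y_C\bigr),
\]
and let $\mathcal C_i(y)$ be the set of maximizers of net surplus on $\W^i\cup\{\varnothing\}$. If each player $j$ draws her coalition from a distribution $\rho_j$, then $\rho_j(\varnothing)$ is her \emph{passing probability}. The \emph{delay probability} and the inclusion probabilities are
\[
d=\sum_{j}p_j\rho_j(\varnothing),\qquad m_i=\sum_jp_j\sum_{C\ni i}\rho_j(C).
\]
By \citet[Section 2.1 and Proposition 1]{evdokimov2026}, an equilibrium exists, and the pairs $(y,\rho)$ induced by equilibria are exactly the solutions with $y\ge0$ of
\begin{equation}\label{eq-payoff}
\Bigl(\frac1{\delta_i}-d-m_i\Bigr)y_i=p_i\max\{E_i,0\},\qquad \rho_i\in\Delta(\mathcal C_i(y)),\qquad i\in N.
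\end{equation}
We identify equilibria with these solutions. Since $d+m_i\le1$, we have $y_i>0$ if and only if $E_i>0$, and in that case $i$ never passes.

An equilibrium has \emph{immediate agreement} if $d=0$. It is \emph{no-delay} if it satisfies the stronger condition that $E_i>0$ for all $i$. When two equilibria of the same game are compared, the objects belonging to the second carry primes.

\section{Multiplicity of expected payoffs}\label{sec-mult}

The examples in this section show what a uniqueness theorem has to exclude. In the first, the characteristic function is $M^\natural$-concave (Definition~\ref{def-mnat} below) and delay produces a continuum of payoffs.

\begin{ex}\label{ex-continuum}
Let $n=5$, $p=\frac16(1,1,1,2,1)$, $\delta_4=\frac6{13}$, and $\delta_i=\frac67$ for $i\ne4$. The feasible coalitions are $\{1,i,j\}$ with $i\in\{2,3\}$ and $j\in\{4,5\}$. Their surplus is $1$ if $j=4$ and $\frac12$ if $j=5$. For every $d\in[0,\frac16]$,
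\[
y(d)=\frac1{10-6d}\,(4-3d,\,1,\,1,\,1,\,0)
\]
is an equilibrium payoff vector with delay probability $d$. Indeed, coalitions containing player 4 have net surplus $y_1(d)$, and those containing player 5 have net surplus zero. Let players 1 to 4 propose coalitions containing player 4, let player 5 pass with probability $6d$, and let players 1, 4 and 5 recruit players 2 and 3 equally often. Then $d+m_1=1$, $d+m_2=d+m_3=\frac{1+d}2$ and $d+m_4=\frac56+d$, so \eqref{eq-payoff} holds.
\end{ex}

The next two examples have multiple no-delay equilibria. Both are obtained by adding a player to Example 2 of \citet{evdokimov2026}, and both rely on the feedback identified there.

\begin{ex}\label{ex-convex}
Let $n=4$, $p=\frac1{129}(120,4,4,1)$ and $(1/\delta_i)_i=\frac1{129}(184,130,130,130)$. A coalition is feasible if it contains player 4. Let $\chi(N)=7$, and let $\chi(C)=4$ for every other feasible $C$. Extended by zero, $\chi$ is a positive combination of two unanimity games, so it is convex.

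At $y=(\frac32,\frac75,\frac75,2)$, conditions \eqref{eq-payoff} hold when the players propose $N,N,N,\{4\}$, with $E=(\frac7{10},\frac7{10},\frac7{10},2)$. At $y'=(\frac{51}{23},\frac45,\frac45,2)$, they hold when the players propose $N,\{2,4\},\{3,4\},\{4\}$, with $E'=(\frac{136}{115},\frac65,\frac65,2)$.
\end{ex}

\begin{ex}\label{ex-voting}
Let $n=4$, $p=\frac1{130}(120,4,4,2)$ and $(1/\delta_i)_i=\frac1{130}(184,131,131,250)$. Feasibility is given by voting weights $(1,2,2,3)$ and quota $5$. Let $\chi(C)=5$ if $4\notin C$ and $\chi(C)=2.01$ if $4\in C$, so that $\chi$ is a constant plus an additive function.

Let player 1 propose $\{1,2,3\}$, and let player 4 mix equally between $\{2,4\}$ and $\{3,4\}$. If players 2 and 3 propose $\{1,2,3\}$, then \eqref{eq-payoff} holds at $y=(\frac32,\frac75,\frac75,\frac{61}{12500})$. If they propose $\{2,4\}$ and $\{3,4\}$, respectively, it holds at $y'=(\frac{51}{23},\frac45,\frac45,\frac1{100})$.
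\end{ex}

Convexity therefore does not give uniqueness, and general voting rules cannot be combined freely with $M^\natural$-concave surplus. The next section describes a way of combining them that does work.

\section{Nested substitutes}\label{sec-nested}

\subsection{\texorpdfstring{$M^\natural$}{M-natural}-concave functions}

Let $\G$ be a family of non-empty subsets of a finite set $T$ whose union is $T$. We use a dummy index $0\notin T$, which has price zero and satisfies $D+0=D-0=D$. The following definition is standard \citep{murota2016}.

\begin{definition}\label{def-mnat}
A function $g:\G\to\mathbb R$ is \emph{$M^\natural$-concave} if, for all $D,F\in\G$ and $t\in D\setminus F$, there is $t^*\in(F\setminus D)\cup\{0\}$ such that $D-t+t^*$ and $F+t-t^*$ belong to $\G$ and
\begin{equation}\label{eq-exchange}
g(D)+g(F)\le g(D-t+t^*)+g(F+t-t^*).
\end{equation}
\end{definition}

Adding a constant or an additive function to $g$ preserves \eqref{eq-exchange}. For a price vector $\bc=(c_t)_{t\in T}\in\mathbb R^T$, let $\M(\bc)$ be the set of maximizers of $g(D)-c_D$ on $\G$. Let $\M^v(\bc)$ be the set of maximizers on $\G^v=\{D\in\G:v\in D\}$. We need two consequences of the exchange inequality. The second is a version of the law of aggregate demand \citep{hatfield2005}. Both are proved in Appendix~\ref{app-exchange}.

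\begin{lem}\label{lem-exchange}
Let $g$ be $M^\natural$-concave and let $v\in T$.
\begin{enumerate}[(a)]
\item For every $D\in\M^v(\bc)$ there is $D^*\in\M(\bc)$ with $D-v\subseteq D^*$ and $|D^*|\le|D|$.
\item Let $B=\{t:c'_t<c_t\}$. Then $|D'\cap B|\ge|D\cap B|$ for all $D\in\M(\bc)$ and $D'\in\M(\bc')$. The same holds with $\M^v$ in place of $\M$.
\end{enumerate}
\end{lem}

\subsection{Hierarchies}

\begin{definition}\label{def-nested}
A \emph{hierarchy} is a finite rooted tree in which each node $u$ carries a set of players $N_u$, a non-empty family $\W_u$ of non-empty subsets of $N_u$, and a function $\chi_u:\W_u\to\mathbb R$, subject to the following conditions.
\begin{enumerate}[(i)]
\item The leaves are called \emph{committees}, and their player sets partition $N$. For a committee $u$, the family $\W_u$ is upward closed in $N_u$ and $\chi_u=0$.
\item An internal node $u$ has a set $T_u$ of one or more children, and $N_u=\bigcup_{t\in T_u}N_t$. There is an $M^\natural$-concave function $g_u$ on a family $\G_u$ of non-empty subsets of $T_u$ with union $T_u$. The family $\W_u$ consists of the sets $C=\bigcup_{t\in D}C_t$ with $D\in\G_u$ and $C_t\in\W_t$, and
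\[
\chi_u(C)=g_u(D)+\sum_{t\in D}\chi_t(C_t).
\]
\end{enumerate}
The game has \emph{nested substitutes} if $(\W,\chi)=(\W_o,\chi_o)$ for the root $o$ of some hierarchy. A node $u$ is \emph{monotone} if $\W_u$ is upward closed in $N_u$ and $\chi_u$ is nondecreasing.
\end{definition}

Every committee is monotone. An $M^\natural$-concave game is a root whose children are one-player committees. A monotone simple game is a root with a single committee as its child and $g_o=1$.

Examples~\ref{ex-convex} and~\ref{ex-voting} each depart from the definition in one respect. Example~\ref{ex-convex} combines player 4 additively with the unanimity committee $\{1,2,3\}$, but admits losing parts of that committee. Example~\ref{ex-voting} has a single committee whose surplus is additive instead of constant.

\subsection{Prices and outside demand}

Fix a hierarchy representing the game and an equilibrium $(y,\rho)$. For a node $u$, define its \emph{price}, its \emph{best surplus} and its \emph{outside demand} by
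\[
c_u=\min_{C\in\W_u}\bigl(y_C-\chi_u(C)\bigr),\qquad s_u=\max_{i\in N_u}E_i,\qquad \mu_u=\sum_{j\notin N_u}p_j\sum_{C:\,C\cap N_u\ne\varnothing}\rho_j(C).
\]
For $i\in N_u$, let $c_u^i$ be the same minimum as $c_u$, taken over the sets that contain $i$. Let $\alpha_u=\sum_{j\in N_u}p_j(1-\rho_j(\varnothing))$ be the probability that a member of $u$ is recognized and forms a coalition. At the root, $s_o=-c_o$ and $\mu_o=0$.

If $u$ is internal, let $\bc=(c_t)_{t\in T_u}$, let $f(D)=g_u(D)-c_D$, and define $\M$ and $\M^v$ from $g_u$. A child of $u$ is \emph{competitive} if it belongs to some set in $\M(\bc)$.

\begin{lem}\label{lem-decomp}
Let $u$ be a node. Let $C$ denote any coalition that meets $N_u$ and is proposed with positive probability by a player $j$.
\begin{enumerate}[(a)]
\item We have $E_i=s_u+c_u-c_u^i$ for $i\in N_u$. The set $C\cap N_u$ attains $c_u$ if $j\notin N_u$, and it attains $c_u^j$ if $j\in N_u$.
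\item If $u$ is internal, then $c_u=-\max f$ and $s_t=s_u+c_u+\max_{D\ni t}f(D)$ for $t\in T_u$. The set of children met by $C$ belongs to $\M(\bc)$ if $j\notin N_u$, and to $\M^v(\bc)$ if $j\in N_v$ with $v\in T_u$. A competitive child has $s_t=s_u$, and any other child has $\mu_t=0$.
\item If $s_u\le0$, then $y=0$ on $N_u$. If $u$ is monotone and $s_u>0$, then $E_i\ge s_u-y_i$ and $E_i>0$ for all $i\in N_u$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If a feasible coalition meets $N_u$, its part in $N_u$ belongs to $\W_u$. Replacing this part by another member of $\W_u$ does not change which children are met at any ancestor of $u$. The replacement therefore preserves feasibility and changes $\chi$ by the change in $\chi_u$. This proves the second claim and shows that $E_i+c_u^i$ is the same for all $i\in N_u$. Choosing $i$ with $c_u^i=c_u$ identifies the common value as $s_u+c_u$.

(b) Minimizing separately within each child gives $c_u=-\max f$ and, for $i\in N_t$, $c_u^i=c_t^i-c_t-\max_{D\ni t}f(D)$. Together with (a), these identities give the formula for $s_t$ and the claim about $C$. The formula shows that $s_t=s_u$ when $t$ is competitive. By Lemma~\ref{lem-exchange}(a), a child recruited by a player outside it is competitive.

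(c) The first claim follows from \eqref{eq-payoff}. If $u$ is monotone, adding $i$ to a set that attains $c_u$ gives $c_u^i\le c_u+y_i$, so $E_i\ge s_u-y_i$. If $E_i\le0$, then $y_i=0$ and hence $E_i\ge s_u>0$, a contradiction.
\end{proof}

By part (b), the total outside demand for a set $B\subseteq T_u$ of children is
\begin{equation}\label{eq-demand}
\mu_B=\mu_u\,\mathbb E|D_0\cap B|+\sum_{v\in T_u}\alpha_v\,\mathbb E|(D_v-v)\cap B|.
\end{equation}
Here $D_0\in\M(\bc)$ is the random set of children met when an outsider recruits $u$, and $D_v\in\M^v(\bc)$ is the set met when a member of $v$ forms a coalition. A set whose coefficient in \eqref{eq-demand} is zero is chosen arbitrarily from the corresponding family.

\begin{definition}\label{def-regular}
A node $u$ is \emph{regular} for a pair of equilibria if the following statements hold, whichever of the two equilibria is the primed one.
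\begin{enumerate}[(R1)]
\item If $s'_u\ge s_u$ and $\mu'_u\ge\mu_u$, then $c'_u\ge c_u$.
\item If $s'_u=s_u$ and $c'_u=c_u$, then $y'=y$ on $N_u$.
\end{enumerate}
\end{definition}

A node with $\min\{s_u,s'_u\}\le0$ is always regular. In (R1) we then have $y=0$ on $N_u$, which makes $c_u$ as small as possible. In (R2) both payoff vectors vanish on $N_u$.

\section{Uniqueness under nested substitutes}\label{sec-unique}

We prove regularity from the leaves upward. The first lemma, proved in Appendix~\ref{app-committee}, treats the leaves.

\begin{lem}\label{lem-committee}
If $d=d'$, then every committee is regular.
\end{lem}

The second lemma reduces regularity of an internal node to a single inequality between demands.

\begin{lem}\label{lem-step}
Let $u$ be an internal node whose children are regular. Suppose that $s'_u\ge s_u$, and let $B=\{t\in T_u:c'_t<c_t\}$.
\begin{enumerate}[(a)]
\item We have $\mu'_t\le\mu_t$ for every $t\in B$.
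\item If $\mu'_B\ge\mu_B$, then $c'_u\ge c_u$.
\item If $\mu'_B\ge\mu_B$, $s'_u=s_u$ and $c'_u=c_u$, then $y'=y$ on $N_u$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T'$ be the set of children that are competitive in the primed equilibrium. We use Lemma~\ref{lem-decomp}(b) throughout.

(a) If $t\in B\setminus T'$, then $\mu'_t=0\le\mu_t$. If $t\in B\cap T'$, then $s'_t=s'_u\ge s_u\ge s_t$ and $c'_t<c_t$, so (R1) forces the strict inequality $\mu'_t<\mu_t$.

(b) By the proof of (a), the hypothesis implies that $B\cap T'=\varnothing$ and that $\mu'_t=\mu_t$ on $B$. Every $D'\in\M(\bc')$ is therefore disjoint from $B$, and
\begin{equation}\label{eq-chain}
-c'_u=f'(D')\le f(D')\le-c_u.
\end{equation}

(c) Now \eqref{eq-chain} holds with equality for every $D'\in\M(\bc')$, so $c'_t=c_t$ on $T'$. Suppose that $c'_t>c_t$ for some child $t$. Then $t\notin T'$, so $\mu'_t=0\le\mu_t$. Take $D'\in\M^t(\bc')$. By Lemma~\ref{lem-exchange}(a), $D'-t\subseteq T'$. Hence $f'(D')<f(D')$, and $s'_t<s_t$. Applying (R1) with the equilibria interchanged gives $c_t\ge c'_t$, a contradiction.

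Thus $\bc'\le\bc$, and consequently $s'_t\ge s_t$ for every child. Since $\mu'_t=\mu_t$ on $B$, (R1) shows that $B$ is empty. So $c'_t=c_t$ and $s'_t=s_t$ for every child, and (R2) gives $y'=y$ on each $N_t$.
\end{proof}

\begin{lem}\label{lem-induction}
Suppose that $d=d'$ and that $\rho_j(\varnothing)=\rho'_j(\varnothing)$ for all $j\in N_u$. Then $u$ is regular.
\end{lem}

\begin{proof}
We use induction on the height of $u$, starting from Lemma~\ref{lem-committee}. Let $u$ be internal with regular children. By hypothesis, $\alpha'_v=\alpha_v$ for every child $v$. If $\mu'_u\ge\mu_u$, Lemma~\ref{lem-exchange}(b) compares \eqref{eq-demand} term by term and gives $\mu'_B\ge\mu_B$ for $B=\{t\in T_u:c'_t<c_t\}$. So (R1) follows from Lemma~\ref{lem-step}(b). For (R2), label the equilibria so that $\mu'_u\ge\mu_u$ and apply Lemma~\ref{lem-step}(c).
\end{proof}

\begin{thm}\label{thm-main}
Suppose that the game has nested substitutes. For any recognition probabilities and discount factors, two equilibria in which each player has the same passing probability have the same expected payoffs. In particular:
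\begin{enumerate}[(a)]
\item at most one expected payoff vector is supported by immediate agreement;
\item if every equilibrium has immediate agreement, the equilibrium expected payoff vector is unique.
\end{enumerate}
\end{thm}

\begin{proof}
Equal passing probabilities give $d=d'$, so the root is regular by Lemma~\ref{lem-induction}. Label the equilibria so that $s'_o\ge s_o$. Since $\mu_o=\mu'_o=0$, (R1) gives $c'_o\ge c_o$, which says that $s'_o\le s_o$. Hence $s'_o=s_o$ and $c'_o=c_o$, and (R2) gives $y'=y$. Under immediate agreement all passing probabilities are zero, which gives (a). Part (b) follows from (a) and existence.
\end{proof}

Theorem 1 of \citet{evdokimov2026} follows from part (b), applied to a root whose children are single players. For those games, and for many others, the individual passing probabilities can be replaced by one number.

\begin{thm}\label{thm-delay}
Suppose that the game is represented by a hierarchy in which every child of the root is monotone. This holds in particular whenever $\chi$ is $M^\natural$-concave on $\W$. For any recognition probabilities and discount factors, two equilibria with the same delay probability have the same expected payoffs.
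\end{thm}

The proof is in Appendix~\ref{app-delay}. The weights $\alpha_v$ in \eqref{eq-demand} may now differ between the two equilibria, so the comparison cannot be made term by term. We show that, when the best surplus rises, a proposer who stops proposing had been recruiting no more members of $B$ than are recruited by any proposer who starts. Since $d=d'$, the two groups carry equal probability, and the demand for $B$ cannot fall.

By Theorem~\ref{thm-delay}, different equilibrium payoffs in an $M^\natural$-concave game always come with different expected times to agreement. Example~\ref{ex-continuum} shows that a continuum of such payoffs can occur.

\section{Applications}\label{sec-app}

\subsection{Parties with internal voting rules}

Let the players be legislators, partitioned into parties. Each party has its own monotone rule for deciding whether to enter a government. The rule may weight factions, give a veto to a leader, or require concurrent majorities. The viable sets of parties form a family $\G$, and a government $D\in\G$ produces surplus $g(D)>0$. A feasible coalition consists of one internally winning set from each party in a viable government.

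\begin{cor}\label{cor-parties}
If $g$ is $M^\natural$-concave, the delay probability determines expected payoffs. If, in addition, $\G$ is upward closed and $g$ is nondecreasing, the equilibrium expected payoff vector is unique for all $p$ and $\delta$.
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm-delay}. For the second, note that $s_o>0$, since otherwise $y=0$ and every feasible coalition would have positive net surplus. Suppose that a party $t$ has $s_t\le0$. Then $c_t=0$, and adding $t$ to a government in $\M(\bc)$ gives $s_t\ge s_o>0$, a contradiction. By Lemma~\ref{lem-decomp}(c), every equilibrium is no-delay.
\end{proof}

With one party this is bargaining in an arbitrary monotone simple game. With one-member parties it includes the government formation model of \citet[Section 6.2]{evdokimov2026}.

\subsection{Joint ventures with fixed costs}

Let $\mathcal L$ be a family of groups of firms, any two of which are disjoint or nested. Group $A$ shares a facility whose cost $F_A\ge0$ is incurred as soon as one of its members participates. All non-empty coalitions are feasible, and
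\begin{equation}\label{eq-fixed}
\chi(C)=w_C-\sum_{A\in\mathcal L:\,A\cap C\ne\varnothing}F_A,
\end{equation}
where the contributions $w_i$ are large enough that $\chi>0$. These are the cost structures of airport games \citep{littlechild1973} and tree games \citep{megiddo1978}. The function \eqref{eq-fixed} is convex, and in general it is not $M^\natural$-concave. For instance, if $n=3$ and the only facility is a costly one shared by firms 1 and 2, then \eqref{eq-exchange} fails for the coalitions $N$ and $\{3\}$.

\begin{cor}\label{cor-fixed}
For a positive characteristic function of the form \eqref{eq-fixed}, the equilibrium expected payoff vector is unique for all $p$ and $\delta$.
\end{cor}

\begin{proof}
Take the firms as committees and the sets in $\mathcal L\cup\{N\}$ as internal nodes, ordered by inclusion. At each internal node, allow every non-empty set of children. The function $g_u$ is a constant plus an additive function. It satisfies \eqref{eq-exchange} with any $t^*\in F\setminus D$, or with $t^*=0$ if $F\subset D$. Every equilibrium is no-delay, because $E_i\le0$ would give $y_i=0$ and hence $E_i\ge\chi(\{i\})>0$. Now apply Theorem~\ref{thm-main}.
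\end{proof}

\subsection{Bargaining over a path}

A \emph{network} is a finite acyclic directed multigraph with one source, one sink, and at least two edges. Each edge is owned by a different player, and the feasible coalitions are the paths from source to sink. Surplus is additive: $\chi(C)=w_C$, where $w\in\mathbb R^n$ and $w_C>0$ for every path. A fixed revenue less the costs of the edges used has this form, because every path contains exactly one edge leaving the source. The network is \emph{series-parallel} if it can be built from single edges by series and parallel composition.

\begin{prop}\label{prop-network}
If the network is series-parallel, then for all $w$, $p$ and $\delta$, at most one expected payoff vector is supported by immediate agreement. If it is not, then for some $w$, $p$ and $\delta$ there are two no-delay equilibria with different expected payoffs.
\end{prop}

The proof is in Appendix~\ref{app-network}. The series-parallel structure plays an analogous role in excluding Braess's paradox \citep{milchtaich2006}.

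\section{Conclusion}\label{sec-concl}

In games with nested substitutes, stationary equilibria can differ in their expected payoffs only if they differ in their passing probabilities. This places bargaining under arbitrary monotone voting rules and bargaining with gross substitutes within one theorem, and it admits complementarities that neither case allows. When the children of the root are monotone, equilibrium payoffs are indexed by the delay probability alone.

Two questions remain open. One is whether Theorem~\ref{thm-delay} holds for all hierarchies. The other is whether a characterization like Proposition~\ref{prop-network} is available for feasible families that do not come from networks.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem-exchange}}\label{app-exchange}

\begin{proof}
(a) Let $f(D)=g(D)-c_D$ and take $F\in\M(\bc)$. If $v\in F$, then $D\in\M(\bc)$ and we take $D^*=D$. Otherwise \eqref{eq-exchange} gives $t^*$ with
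\[
f(D)+f(F)\le f(D-v+t^*)+f(F+v-t^*).
\]
The last set contains $v$, so its value is at most $f(D)$. Hence $D^*=D-v+t^*$ belongs to $\M(\bc)$.

(b) Let $h=\bc'-\bc$ and $\M_\lambda=\M(\bc+\lambda h)$. We claim that $|D'\cap B|\ge|D\cap B|$ whenever $D,D'\in\M_\lambda$ and either $D'$ minimizes or $D$ maximizes $F\mapsto h_F$ on $\M_\lambda$.

Take a counterexample with the smallest symmetric difference, and choose $t\in(D\setminus D')\cap B$. By \eqref{eq-exchange}, there is $t^*\in(D'\setminus D)\cup\{0\}$ such that both $D-t+t^*$ and $D'+t-t^*$ belong to $\M_\lambda$. Either extremality assumption gives $h_{t^*}\le h_t<0$, so $t^*\in B$. If $D'$ is the minimizer, replace $D$ by $D-t+t^*$. Otherwise replace $D'$ by $D'+t-t^*$. The result is a counterexample with a smaller symmetric difference, which proves the claim.

Now choose $0=\lambda_0<\dots<\lambda_k=1$ such that $\M_\lambda$ is constant on each interval $(\lambda_{i-1},\lambda_i)$, and let $F_i$ be a maximizer on that interval. Then $F_i$ minimizes $h_F$ on $\M_{\lambda_{i-1}}$ and maximizes it on $\M_{\lambda_i}$. For $D\in\M(\bc)$ and $D'\in\M(\bc')$, the claim gives
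\[
|D\cap B|\le|F_1\cap B|\le\dots\le|F_k\cap B|\le|D'\cap B|.
\]
An exchange between two sets that contain $v$ does not move $v$. So $g$ is also $M^\natural$-concave on $\G^v$, and the same argument applies to $\M^v$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-committee}}\label{app-committee}

\begin{proof}
Fix a committee $u$ and drop the subscript $u$. All vectors and sums in this proof are indexed by $N_u$. By the remark after Definition~\ref{def-regular}, we may assume that $s,s'>0$. By Lemma~\ref{lem-decomp}(c), the vectors $y,y',E,E'$ are then strictly positive and no member passes. In particular, $c,c'>0$. We prove the implication
\begin{equation}\label{eq-claim}
\mu\ge\mu'\quad\text{and}\quad c/s\le c'/s'\qquad\Longrightarrow\qquad y/s=y'/s'.
\end{equation}
This gives (R2) after labeling the equilibria so that $\mu\ge\mu'$. It also gives (R1). If $s'\ge s$, $\mu'\ge\mu$ and $c'<c$, then $c'/s'<c/s$, whereas \eqref{eq-claim} with the equilibria interchanged implies $c'/s'=c/s$.

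\step{1}{A Markov chain}
Let $P=\sum_jp_j$, $\hat p_j=p_j/P$ and $b_k=1/\delta_k-d$. The vector $b$ is the same in both equilibria, and $b_k>1-d\ge\mu+P$. For a member $j$, let $x_j$ be the expected incidence vector of the part of her coalition that lies in $N_u$. Let $x_0$ be the corresponding vector conditional on an outsider recruiting the committee. If $\mu=0$, let $x_0$ be the incidence vector of any set that attains $c$. By Lemma~\ref{lem-decomp}(a) and \eqref{eq-payoff},
\begin{equation}\label{eq-system}
x_0\cdot y=c,\qquad x_j\cdot y=c^j,\qquad E_j=s+c-c^j,\qquad \beta_ky_k=p_kE_k,
\end{equation}
where $\beta_k=b_k-\mu x_{0k}-\sum_jp_jx_{jk}$. Since $c'$ and $c'^j$ are minima, we also have $x_0\cdot y'\ge c'$ and $x_j\cdot y'\ge c'^j$. The same relations hold with the equilibria interchanged.

These relations are preserved if $y'$, $s'$, $c'$, $c'^j$ and $E'_j$ are all multiplied by the same positive number. Under the hypotheses of \eqref{eq-claim}, we may therefore rescale them so that
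\[
c'=c,\qquad s'\le s,\qquad \gamma:=(\mu-\mu')c\ge0.
\]
We must show that $y'=y$ and $s'=s$.

Summing the last equation in \eqref{eq-system} gives
\begin{equation}\label{eq-budget}
b\cdot y=\mu c+P(s+c),\qquad b\cdot y'=\mu'c+P(s'+c).
\end{equation}
Hence $PE_j=(b-\mu x_0-Px_j)\cdot y$, and
\[
K_{jk}=\frac{(b_k-\mu x_{0k}-Px_{jk})\,y_k}{PE_j}>0
\]
defines a stochastic matrix. The measure $(p_jE_j)_j$ is stationary for $K$, because $\sum_jp_jE_jK_{jk}=\beta_ky_k=p_kE_k$.

\step{2}{An upper bound}
Let $r_k=y'_k/y_k$ and $\theta=\sum_j\hat p_j/r_j$. Evaluating the unprimed choices at the primed payoffs and using \eqref{eq-budget}, we get
\begin{equation}\label{eq-one}
PE_j(Kr)_j=(b-\mu x_0-Px_j)\cdot y'\le b\cdot y'-\mu c-Pc'^j=PE'_j-\gamma.
\end{equation}
Evaluating the primed choices at the unprimed payoffs, we get
\begin{equation}\label{eq-two}
\sum_j\frac{p_jE'_j}{r_j}=\beta'\cdot y\le b\cdot y-\mu'c-\sum_jp_jc^j=\sum_jp_jE_j+\gamma.
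\end{equation}
Let $\Phi(z)=z-1-\log z$. This function is convex and nonnegative, and it vanishes only at $z=1$. Define
\[
Q=\sum_{j,k}p_jE_jK_{jk}\,\Phi(r_k/r_j)\ge0.
\]
By stationarity the logarithmic terms sum to zero, so $Q=\sum_jp_jE_j\bigl((Kr)_j/r_j-1\bigr)$. Multiply \eqref{eq-one} by $\hat p_j/r_j$, sum over $j$, and apply \eqref{eq-two}. This gives
\begin{equation}\label{eq-upper}
Q\le\gamma(1-\theta).
\end{equation}

If $Q=0$, then $r$ is constant, and $c'=c$ gives $y'=y$. Then \eqref{eq-budget} gives $P(s'-s)=\gamma\ge0$, so $s'=s$, as required. It remains to rule out $Q>0$. In that case $\gamma>0$ and $\theta<1$. Setting $\kappa=1-\gamma/(Ps)<1$, we can write \eqref{eq-upper} as
\begin{equation}\label{eq-upper2}
Q\le Ps\,(1-\kappa)(1-\theta).
\end{equation}

\step{3}{Transitions from the members with the best surplus}
Let $H=\{j:E_j=s\}$, $L=N_u\setminus H$ and $q=\hat p_H>0$. Since $E'_j\le s'\le s$, inequality \eqref{eq-one} gives
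\begin{equation}\label{eq-kappa}
(Kr)_j\le\kappa,\qquad j\in H.
\end{equation}
The vectors $x_0$ and $x_j$, for $j\in H$, are mixtures of sets of cost $c$, and every member of such a set lies in $H$. So $x_{0k}=x_{jk}=0$ for $j\in H$ and $k\in L$. Moreover, $x_{kk}=1$ gives $b_k\ge\beta_k+p_k$. By Lemma~\ref{lem-decomp}(c),
\[
b_ky_k\ge p_k(E_k+y_k)\ge p_ks.
\]
It follows that $K_{jk}=b_ky_k/(Ps)\ge\hat p_k$ for $j\in H$ and $k\in L$. Therefore the weights
\[
\omega_{jk}=\hat p_j\bigl(K_{jk}-\hat p_k\,\mathbb I\{k\in L\}\bigr),\qquad j\in H,\ k\in N_u,
\]
are nonnegative. They sum to $q^2$ and satisfy $Ps\,\omega_{jk}\le p_jE_jK_{jk}$.

\step{4}{A lower bound}
Let $z=q^{-2}\sum_{j,k}\omega_{jk}r_k/r_j>0$. By Jensen's inequality, $Q\ge Ps\,q^2\Phi(z)$. Put
\[
\ell=\sum_{k\in L}\hat p_kr_k,\qquad\theta^H=\sum_{j\in H}\hat p_j/r_j,\qquad\theta^L=\sum_{k\in L}\hat p_k/r_k.
\]
By \eqref{eq-kappa}, $q^2z\le\theta^H(\kappa-\ell)$, and in particular $\kappa>\ell\ge0$. Two applications of the Cauchy--Schwarz inequality give
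\[
\sqrt{\kappa\theta}\ \ge\ \sqrt{(\kappa-\ell)\theta^H}+\sqrt{\ell\,\theta^L}\ \ge\ q\sqrt z+1-q.
\]
Thus $q(1-\sqrt z)\ge1-\sqrt{\kappa\theta}>0$. Since $z\ne1$, we have $\Phi(z)-(1-\sqrt z)^2=2\Phi(\sqrt z)>0$. Therefore
\[
Q>Ps\,\bigl(1-\sqrt{\kappa\theta}\bigr)^2\ge Ps\,(1-\kappa)(1-\theta),
\]
where the last inequality is $\kappa+\theta\ge2\sqrt{\kappa\theta}$. This contradicts \eqref{eq-upper2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-delay}}\label{app-delay}

\begin{proof}
Take two equilibria with $d=d'$, and write $T,\G,g,s$ for $T_o,\G_o,g_o,s_o$. We have $s,s'>0$, because $s\le0$ would give $y=0$ and then $s=\max\chi>0$.

\step{1}{The children of the root}
Moving the constant $\max\chi_t$ from each child $t$ into $g$ changes $g$ by an additive function and leaves the game unchanged. We may therefore assume that $\max\chi_t=0$, so that $c_t\ge0$. Since $s+c_o=0$, Lemma~\ref{lem-decomp}(b) gives $s_t=\max_{D\ni t}f(D)$. By Lemma~\ref{lem-decomp}(c), the following statements hold in either equilibrium:
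\begin{equation}\label{eq-pass}
\begin{aligned}
&\text{if a member of $t$ sometimes passes, then $s_t\le0$ and $c_t=0$;}\\
&\text{if a member of $t$ sometimes forms a coalition, then $s_t\ge0$.}
\end{aligned}
\end{equation}
Every child $t$ is regular. This is automatic if $\min\{s_t,s'_t\}\le0$. Otherwise no member of $t$ passes in either equilibrium, and Lemma~\ref{lem-induction} applies. Label the equilibria so that $s'\ge s$, and let $h=\bc'-\bc$ and $B=\{t:h_t<0\}$.

\step{2}{The best surpluses coincide}
Suppose that $s'>s$. In the notation of \eqref{eq-demand}, let $\nu_v=\mathbb E|(D_v-v)\cap B|$, and define $\nu'_v$ in the same way. Let $F$ minimize $|F\cap B|$ on $\M(\bc')$, and put $k=|F\cap B|-1$. Lemma~\ref{lem-exchange}(b) gives $\nu'_v\ge\nu_v$, and Lemma~\ref{lem-exchange}(a) gives $\nu'_v\ge k$.

We claim that $\alpha_v>\alpha'_v$ implies $\nu_v\le k$. In this case \eqref{eq-pass} gives $s_v\ge0\ge s'_v$ and $c'_v=0$. With $e_v$ denoting the unit vector, let
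\[
\hat\bc=\bc-s\,e_v,\qquad\hat\bc'=\bc'-s'e_v.
\]
At $\hat\bc$, the sets in $\M^v(\bc)$ have value $s_v+s\ge s$, while sets without $v$ have value at most $s$. Hence $\M^v(\bc)\subseteq\M(\hat\bc)$. Next, $s'_v<s'$ implies that $v\notin F$. At $\hat\bc'$, the set $F$ still has value $s'$, while sets containing $v$ have value at most $s'_v+s'\le s'$. Hence $F\in\M(\hat\bc')$. Finally, $\hat c'_v=-s'<-s\le\hat c_v$, so the prices that fall from $\hat\bc$ to $\hat\bc'$ are exactly those in $B+v$. For every $D\in\M^v(\bc)$, Lemma~\ref{lem-exchange}(b) now gives
\[
|(D-v)\cap B|+1=|D\cap(B+v)|\le|F\cap(B+v)|=k+1.
\]
This proves the claim.

It follows that $\alpha'_v(\nu'_v-k)\ge\alpha_v(\nu_v-k)$ for every $v$. If $\alpha'_v\ge\alpha_v$, this holds because $\nu'_v\ge\max\{\nu_v,k\}$. If $\alpha'_v<\alpha_v$, the left side is nonnegative and the right side is nonpositive. Summing over $v$ and using $\sum_v\alpha_v=\sum_v\alpha'_v=1-d$, we obtain $\mu'_B\ge\mu_B$. Lemma~\ref{lem-step}(b) then gives $c'_o\ge c_o$, that is, $s'\le s$. This contradiction shows that $s'=s$ and $c'_o=c_o$.

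\step{3}{The payoffs coincide}
Fix a child $v$ and a player $j\in N_v$. Let $D$ be the set of children met by a coalition in the support of $\rho_j$, with $D=\varnothing$ for a pass. Consider the objective that equals $g(A)-c_{A-v}$ at $A\in\G^v$ and zero at $\varnothing$. Its maximum on $\G^v$ is $s_v+c_v$ and is attained on $\M^v(\bc)$. By \eqref{eq-pass}, this maximum is nonnegative if $D\ne\varnothing$ and nonpositive if $D=\varnothing$. So $D$ maximizes the objective on $\G^v\cup\{\varnothing\}$.

The same is true at prices $\bc'$ for any set $D'$ that $j$ chooses in the primed equilibrium. Adding the two optimality inequalities gives $h_{D'-v}\le h_{D-v}$. Taking expectations, multiplying by $p_j$ and summing over all players, we obtain
\[
\sum_{t\in T}(\mu'_t-\mu_t)\,h_t\le0.
\]
Since $s'=s$, Lemma~\ref{lem-step}(a) applies with the equilibria in either order, and it shows that every term of this sum is nonnegative. All terms therefore vanish, so $\mu'_B=\mu_B$. Lemma~\ref{lem-step}(c) gives $y'=y$.
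\end{proof}

\subsection{Proof of Proposition \ref{prop-network}}\label{app-network}

\begin{proof}
Suppose that the network is series-parallel, and use its decomposition tree as a hierarchy. The edges are one-player committees. A node with children $t,t'$ has $\G_u=\{\{t,t'\}\}$ for a series composition and $\G_u=\{\{t\},\{t'\}\}$ for a parallel composition. Every function on either family is $M^\natural$-concave, so each $w_i$ can be included in the function at the parent of edge $i$. Theorem~\ref{thm-main}(a) applies.

Suppose now that the network is not series-parallel. We embed in it the three-player feedback of \citet[Example 2]{evdokimov2026}.

\step{1}{A Wheatstone subnetwork}
An acyclic directed multigraph with one source and one sink is series-parallel if and only if it contains no subdivision of the graph with arcs $v_1v_2$, $v_1v_3$, $v_2v_3$, $v_2v_4$, $v_3v_4$ \citep{duffin1965,valdes1982}. Take such a subdivision, and add a path from the source to $v_1$ and a path from $v_4$ to the sink. By acyclicity, these paths are disjoint and meet the subdivision only at $v_1$ and $v_4$. Call the resulting set of edges $W$.

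Number the players so that $1,2,3,4,5$ own edges on the subdivided arcs $v_2v_3$, $v_1v_2$, $v_3v_4$, $v_2v_4$, $v_1v_3$, respectively. Exactly three feasible coalitions $C_1,C_2,C_3$ lie in $W$. They meet $\{1,\dots,5\}$ in $\{1,2,3\}$, $\{2,4\}$ and $\{3,5\}$, respectively.

\step{2}{Parameters}
Choose $J>0$ so large that $\xi=1/(J(J+2))$ satisfies $15n\xi<1$, and let $y^*=(3,1/J,1/J,0,\dots,0)$. For $\zeta\in(0,\xi/2)$, set
\[
\chi(C)=1+y^*_C-\zeta\,|C\cap\{4,5\}|-10\xi\,|C\setminus W|.
\]
This function is positive. It has the form $w_C$, since the constant can be assigned to the edges leaving the source. For $M,\varepsilon>0$, let $Z=3M+2+(n-3)\varepsilon$ and
\[
p=\frac{(3M,1,1,\varepsilon,\dots,\varepsilon)}{Z},\qquad\delta_1=\frac Z{4M+2},\qquad\delta_2=\delta_3=\frac Z{3M+2+J}.
\]
Let $\delta_i=\frac12$ for $i>3$. All discount factors lie in $(0,1)$ when $\varepsilon$ is small.

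\step{3}{Two solutions at $\varepsilon=0$}
In profile I, players 1, 2 and 3 all propose $C_1$. In profile II, each $i\le3$ proposes $C_i$. Let $S_i$ be the positive part of the net surplus of the coalition that $i$ proposes, and consider the equations
\begin{equation}\label{eq-constrained}
y_i=\delta_i(p_iS_i+m_iy_i),\qquad i\in N.
\end{equation}
At $\varepsilon=0$ they give $y_i=0$ for $i>3$.

Under profile I, the remaining equations are $y_1=3S_1$ and $y_2=y_3=S_1/J$. Their unique solution is $y^{\rm I}=y^*$. At this solution, $C_1$ has net surplus $1$, while $C_2$ and $C_3$ have net surplus $1-\zeta$.

Under profile II, the equations are $(J+1)y_i=S_i$ for $i=2,3$ and $(M+2)y_1=3MS_1$. Their unique solution $y^{\rm II}$ is given by
\[
y_2=y_3=\frac{1+1/J-\zeta}{J+2},\qquad y_1=\frac{3M}{4M+2}\Bigl(4+\frac2J-2y_2\Bigr).
\]
As $M\to\infty$ and $\zeta\to0$, the difference $y^{\rm II}-y^*$ tends to $(\frac32\xi,-\xi,-\xi,0,\dots,0)$. The net surplus of $C_1$ tends to $1+\xi/2$, and that of $C_2$ and $C_3$ tends to $1+\xi$. Fix $M$ large and $\zeta$ small so that $0<\|y^{\rm II}-y^*\|_1<4\xi$ and so that $C_2$ and $C_3$ are strictly better than $C_1$ at $y^{\rm II}$.

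At both $y^{\rm I}$ and $y^{\rm II}$, the net surplus of any path $C$ differs from $1-10\xi|C\setminus W|$ by less than $5\xi$. Every path therefore has positive net surplus, and every path inside $W$ is strictly better than every other path. The only path inside $W$ that contains player 1 is $C_1$. Hence, in each profile, the prescribed coalitions of players 1, 2 and 3 are their unique best choices.

\step{4}{Perturbation}
Fix one of the two profiles and a small $\varepsilon>0$. Hold the coalitions of players 1, 2 and 3 fixed, and let every other player mix over her best paths at $y$. The right side of \eqref{eq-constrained} then defines an upper hemicontinuous correspondence with non-empty compact convex values. It maps $[0,\max\chi]^n$ into itself, because $y_i+S_i\le\max\chi$ and $p_i\le m_i\le1$. By Kakutani's theorem, it has a fixed point $y^\varepsilon$.

Every limit point of $y^\varepsilon$ as $\varepsilon\to0$ solves the corresponding system in Step 3. So $y^\varepsilon$ converges to $y^{\rm I}$ under profile I and to $y^{\rm II}$ under profile II. For small $\varepsilon$, the strict inequalities of Step 3 continue to hold at $y^\varepsilon$. The two fixed points then satisfy \eqref{eq-payoff}, are no-delay, and are distinct.
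\end{proof}

\end{document}
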